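\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\Lb}{\bar L}
\allowdisplaybreaks

\title{The Price of Step-Level Feedback in Multiclass Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

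\begin{abstract}
We study agnostic online classification in which the labels are strings of length $L$ over $K$ symbols and a verifier scores the prefixes of each prediction. With bandit feedback alone, the $T$-round regret can remain nearly linear until $T$ reaches the number $K^L$ of labels or the number $N$ of hypotheses \citep{erez2024}. We show that locating the first error removes the dependence on the length entirely: the regret is $O(\sqrt{KT\log N})$ for every $L$. Our main result determines the minimax regret when the verifier is \emph{noisy}, jointly in $T$, $L$ and $N$, up to factors polylogarithmic in $T$. For labels of polylogarithmic length, the full-information rate $\sqrt{T\log N}$ is attainable if and only if the KL divergence between the scores of correct and incorrect prefixes is at least $\log K$. Below this threshold the exponent of $T$ takes every value between $1/2$ and $2/3$, according to a formula in the R\'enyi divergences of the verifier. The prefix structure is essential: a noiseless verifier that names \emph{some} wrong position can force linear regret for exponentially many rounds.
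\end{abstract}

\section{Introduction}

In online multiclass classification, a learner labels a stream of examples and tries to be right almost as often as the best of $N$ given hypotheses. If the true label is disclosed after each round, the shortfall after $T$ rounds, known as the \emph{regret}, can be kept to $O(\sqrt{T\log N})$ however many labels there are. In the \emph{bandit} version \citep{kakade2008}, the learner is told only whether it was right. For a label set $\calY$ and one correct label per round, \citet{erez2024} showed that the minimax regret is then
\begin{equation}\label{eq:bandit}
 \widetilde\Theta\Big(\min\big\{N+\sqrt T,\ \sqrt{|\calY|\,T\log N}\big\}\Big).
\end{equation}

Large label sets usually consist of strings: a path in a taxonomy, a transcript, or the steps of a calculation. With $L$ symbols from an alphabet of size $K$ there are $K^L$ labels, and for a rich class both terms in \eqref{eq:bandit} are prohibitive. A rater who rejects such a prediction can often say where it went wrong, without being able to supply the answer. Feedback of this kind is used to train language models \citep{lightman2024}, where the rater is typically an imperfect model that scores each prefix.

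The analysis behind \eqref{eq:bandit} gives a specific reason to expect a large gain from this feedback. With a single correct label, the average \emph{variance} of importance-weighted reward estimates does not depend on the number of labels. The whole price of bandit information comes from their \emph{magnitude}, which reflects the cost of searching for a good label that the learner considers unlikely. Prefix scores are suited to guiding such a search. However, the best hypothesis may be wrong in most rounds, and when the scores are noisy the variance is no longer small.

This leads to the question: \emph{what is the price of step-level feedback, and how good must a verifier be for the price to disappear?} We answer it for an exact verifier and for verifiers with independent noise. Suppose that correct prefixes receive scores drawn from $P_+$ and incorrect ones receive scores drawn from $P_-$. Define
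\begin{equation}\label{eq:exponents}
\begin{aligned}
 \psi(\lambda)&=\log_K \E_{P_+}\big[(dP_+/dP_-)^\lambda\big], &\qquad
 b(\lambda)&=\max\{0,\lambda-\psi(\lambda)\},\\
 \gamma&=\max\{\lambda\in[0,1]:\psi(\lambda)\le 1\}, &
 \beta&=\max_{0\le\lambda\le1} b(\lambda).
\end{aligned}
\end{equation}
Thus $\psi(\lambda)/\lambda$ is the R\'enyi divergence of order $1+\lambda$, in base $K$. For $n\ge1$ let
\begin{equation}\label{eq:W}
 W(n)=\max_{0\le\lambda\le\gamma}\ \min\{L,n\}^{\lambda-b(\lambda)}\,n^{b(\lambda)},
 \qquad\text{and let $n_\star$ solve}\quad n_\star^2\,W(n_\star)=\frac{T}{\log N}.
\end{equation}
We prove that for $L\ge3\log_KT$ and $T^2\le N\le e^T$ the minimax regret is
\begin{equation}\label{eq:main}
 \widetilde\Theta\big(T/n_\star\big)=\widetilde\Theta\Big(\sqrt{W(n_\star)\,T\log N}\Big).
\end{equation}
The quantity $W(n_\star)$ is the effective number of labels, and it takes the place of $K^L$ in \eqref{eq:bandit}. For a fixed alphabet and verifier, the factors hidden in \eqref{eq:main} are polylogarithmic in $T$ and independent of $L$ and $N$.

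\subsection{Summary of our contributions}

The upper bounds below hold for arbitrary classes and adaptive adversaries. The lower bounds hold for i.i.d.\ data.

\begin{itemize}[leftmargin=*]
\item For an exact verifier we give an algorithm with regret $14\sqrt{KT\log N}$ at every length (\cref{thm:exact}). Consequently, in the minimax sense and up to logarithms, predicting a string with first-error feedback is as hard as predicting one symbol with bandit feedback. If the verifier also corrects the first wrong symbol, the minimax regret is $\Theta(\sqrt{T\log N})$, the same as when the entire label is disclosed (\cref{cor:exact}).

\item For noisy verifiers we prove the matching bounds in \eqref{eq:main} (\cref{thm:noisy,thm:lower}). In particular, the rate is
\[
 T^{\frac{1+\beta}{2+\beta}}(\log N)^{\frac1{2+\beta}}\ \text{ for polylogarithmic $L$},
 \qquad
 T^{\frac{1+\gamma}{2+\gamma}}(\log N)^{\frac1{2+\gamma}}\ \text{ for $L\ge\sqrt T$}.
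\]
There are two thresholds. The first exponent equals $1/2$ exactly when $\KL(P_+,P_-)\ge\log K$. The second is smaller than $2/3$ exactly when $\chi^2(P_+,P_-)>K-1$. Even an arbitrarily weak verifier removes the exponential price in \eqref{eq:bandit}.

\item A verifier that names an arbitrary wrong bit is enough for a mistake bound of $\log_2N$ in the realizable case. We show that in the agnostic case it can force linear regret for $e^{\Omega(L)}$ rounds, with $\log_2N=L$ (\cref{thm:any}). Our upper bounds therefore cannot come from a generic reduction to realizable learning.
\end{itemize}

\subsection{Overview of main ideas and techniques}

To control the magnitude of the estimates, \citet{erez2024} add a log-barrier regularizer, at a cost of about $N$. We instead merge unlikely labels. In each round we partition the label tree into $O(K/\theta)$ cells, each of which is a single label or carries at most a $\theta$ fraction of the current weight. A hypothesis is credited whenever its prediction lies in the same cell as the truth. This never hurts the comparator, and it overstates the learner's reward by at most $\theta$. Exactly one cell is credited, so the rewards remain sparse. Each cell is a subtree or a difference of two nested subtrees, and one prediction tests whether it contains the truth. The differences make the number of cells independent of $L$. The test for a difference uses a prediction \emph{outside} the cell.

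With noise, every cell can produce a false positive. The total variance becomes proportional to the number of cells, which leads to regret $T^{2/3}$. To do better, we trust the score of a node only to the extent that its ancestors also scored well. About $K^j$ nodes lie $j$ steps away from any point of the true path, and each has $j$ scores that may expose it. This competition produces the threshold $\log K$ and the exponent $\beta$. A long path also has many points at which to branch off. To limit this effect, we subdivide the cells adjacent to long paths until their tests have enough scores to use. Each level of subdivision multiplies the number of cells by $K$, and this second competition produces $\gamma$. The lower bound exhibits both effects in a single family of instances.

\subsection{Open problems and future work}

\begin{enumerate}[label=(\roman*)]
\item \textbf{Unknown or dependent noise.} Our estimators use $P_+$, $P_-$ and the independence of the scores. We do not know the rates when the laws of the scores are only known to lie in given sets.
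\item \textbf{Several correct labels.} One valid path can mask the point at which another branches off, so our test for a difference of subtrees is specific to the single-label setting.
\item \textbf{Efficiency and large alphabets.} The algorithm keeps a weight for each hypothesis, and an oracle-efficient version would be valuable. Our noisy bounds also treat $K$ as fixed, whereas the exact bound is uniform in $K$.
\end{enumerate}

\subsection{Additional related work}

\paragraph{Bandit multiclass classification.}
The second term of \eqref{eq:bandit} is attained by EXP4 \citep{auer2002}, which \citet{daniely2013} extended to Littlestone classes. The variance bound behind the first term, which we reuse, appears in \citet{bubeck2018} and \citet{erez2024}. In the PAC setting, \citet{erez2026} obtain nearly optimal sample complexity, which is still linear in $|\calY|$. \citet{hutton2026} study PAC learning from label-subset queries.

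\paragraph{Step-level feedback.}
\citet{mousavi2026} show that process rewards avoid an exponential dependence on length for linear autoregressive models under a margin condition, which is a form of realizability. \citet{jia2025} compare process and outcome supervision under coverage assumptions, and \citet{li2026} analyze process rewards with a systematic bias. \citet{certik2026} studies learning from runs that display the true labels through the first discrepancy, with guarantees on the resets and pilot rules used. That feedback is close to the correcting verifier in \cref{cor:exact}(b). Our concern is cumulative regret against an adversary, with verifiers that may disclose no symbol and may err. \citet{doron2026} study online learning of autoregressive classes when the answers are disclosed. To our knowledge, the best previous agnostic regret bound for arbitrary classes with our exact verifier is \eqref{eq:bandit}, which ignores the additional feedback.

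\paragraph{Search and detection on trees.}
Optimism over a hierarchical partition is a familiar device in bandit optimization \citep{bubeck2011}, and \citet{martin2022} study bandits that observe losses along a tree path. Those works exploit the similarity of nearby leaves, which the zero-one loss lacks. \citet{arias2008} show that a path of elevated Gaussian means in a fully observed binary tree is reliably detectable exactly when the shift is at least $\sqrt{2\log2}$. Our KL threshold agrees with theirs in that case. In our problem the learner observes one path per round and the true path keeps changing. Finally, a fixed finite partial-monitoring game has regret exponent $0$, $1/2$, $2/3$ or $1$ \citep{bartok2014}. Other exponents can occur here because $L$ grows at least logarithmically with $T$.

\section{Problem setup}

\paragraph{Classification with step-level feedback.}
Let $\Sigma=\{0,\ldots,K-1\}$ with $K\ge2$, and let $\calY=\Sigma^L$ with $L\ge1$. We view the strings of length at most $L$ as the nodes of a tree, with the empty string as the root at the top. We write $|v|$ for the length of $v$, $[v]$ for the set of labels extending $v$, and $u\wedge v$ for the longest common prefix. The learner knows a class $\calH$ of at most $N$ functions from $\calX$ to $\calY$, where $N\ge2$. In round $t=1,\ldots,T$:
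\begin{enumerate}[label=(\roman*)]
\item the environment picks $(x_t,y_t)\in\calX\times\calY$ and shows $x_t$;
\item the learner predicts $a_t\in\calY$ and earns $\I[a_t=y_t]$;
\item the learner receives the verifier's feedback on $a_t$.
\end{enumerate}
A node is \emph{correct} if it is a prefix of the true label.

\paragraph{Types of verifier.}
The \emph{exact} verifier reports $J_t=|a_t\wedge y_t|$. A \emph{noisy} verifier reports a score $Z_v$ for each nonempty prefix $v$ of $a_t$. Given the past, $x_t$, $y_t$ and $a_t$, the scores are independent, with law $P_+$ at correct nodes and $P_-$ at the others. We assume that $P_+$ and $P_-$ are known, distinct and mutually absolutely continuous, and that $\psi(2)<\infty$. This includes full-support laws on a finite set and Gaussian shifts. Our noisy upper bound uses only the scores, while the lower bound holds even if the learner also sees $\I[a_t=y_t]$.

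On $[0,1]$ the function $\psi$ is convex and increasing, with $\psi(0)=0$ and $\psi'(0)=\KL(P_+,P_-)/\log K>0$. Hence $0\le b(\lambda)\le\lambda$, and $b(\lambda)>0$ implies $\lambda\le\gamma$. The function $W$ is continuous and nondecreasing, with $1\le W(n)\le n$. So $n_\star\ge1$ is well defined whenever $N\le e^T$.

\paragraph{Learning objective.}
The regret is
\[
 \regret_T=\max_{h\in\calH}\sum_{t=1}^T\I[h(x_t)=y_t]-\sum_{t=1}^T\I[a_t=y_t].
\]
An \emph{adversarial} environment may choose $(x_t,y_t)$ using all earlier rounds, and a \emph{stochastic} one draws the pairs i.i.d. The \emph{minimax regret} is the best achievable worst-case value of $\E\regret_T$, for the worst class of size at most $N$. Logarithms are natural unless a base is shown. The letter $C$ denotes positive constants that depend only on $K,P_+,P_-$ and may change between occurrences.

\section{Main algorithm and upper bounds}\label{sec:upper}

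We use one algorithm for both types of verifier. It reduces the online problem to the construction of a one-round experiment, which we describe first.

\subsection{Reduction to partitions of the label set}

Let $q$ be a distribution on $\calY$ and let $0<\theta<1$. A \emph{$(\theta,\Gamma)$-design} for $q$ consists of a partition $\calC$ of $\calY$ into cells, a positive distribution $p$ on $\calC$, and, for each cell $c$, a \emph{probe} $a_c\in\calY$ and a possibly randomized function $R_c$ of the feedback on $a_c$. Writing $\E_y$ for expectation when the true label is $y$, we require the following for all $y$ and $c$:
\begin{enumerate}[label=(D\arabic*)]
\item $\E_yR_c=\I[y\in c]$;
\item either $q(c)\le\theta$, or $c=\{a_c\}$ and $q(c)\le p(c)+\theta$;
\item $p(c)\ge q(c)/2$;
\item $|R_c|\le\Gamma p(c)/\theta$, and $\sum_{c'\in\calC}\E_yR_{c'}^2\le\Gamma$.
\end{enumerate}
By (D2), treating all labels in a cell alike introduces little bias. Conditions (D3) and (D4) control the magnitude and variance of importance weighting.

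\subsection{Algorithm for step-level feedback}

\cref{alg:main} builds a new design in each round from the weighted votes of the hypotheses. Its update is a reciprocal form of Prod \citep{cesa2007}. The slight optimism of this update gives high-probability bounds, much as implicit exploration does for losses \citep{neu2015}.

\begin{algorithm}[h]
\caption{Multiplicative weights over cells}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} class $\calH$, parameters $\theta,\Gamma$
\STATE Set $\eta=\theta/(2\Gamma)$ and $w_{1,h}=1$ for all $h\in\calH$
\FOR{$t=1,\ldots,T$}
\STATE Receive $x_t$ and let $q_t(y)=\sum_h w_{t,h}\I[h(x_t)=y]\big/\sum_h w_{t,h}$
\STATE Construct a $(\theta,\Gamma)$-design for $q_t$, with cell distribution $p_t$
\STATE Draw $c_t\sim p_t$, predict $a_t=a_{c_t}$, and compute $R_{c_t}$ from the feedback
\STATE For all $h\in\calH$ set
\[
 \hat g_{t,h}=\frac{R_{c_t}\,\I[h(x_t)\in c_t]}{p_t(c_t)},\qquad
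 w_{t+1,h}=\frac{w_{t,h}}{1-\eta\hat g_{t,h}}
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exact}
With the exact verifier, for all $K,L,N,T$, \cref{alg:main} can be instantiated so that in every adversarial environment
\[
 \E\regret_T\le14\sqrt{KT\log N}.
\]
\end{theorem}

\begin{theorem}\label{thm:noisy}
With a noisy verifier, for all $L\ge1$, $T\ge3$ and $2\le N\le e^T$, \cref{alg:main} can be instantiated so that in every adversarial environment
\[
 \E\regret_T\le C(\log T)^C\cdot\frac{T}{n_\star}.
\]
\end{theorem}

Both bounds also hold with probability $1-\delta$, up to a constant factor, if $N$ is replaced by $3N/\delta$ in the tuning and in the bound. \cref{thm:exact} has the following consequences, proved in \cref{app:cor}.

\begin{corollary}\label{cor:exact}
The following hold for every length $L$.
\begin{enumerate}[label=(\alph*)]
\item If $K\le\min\{N,T\}$, the minimax regret with the exact verifier is $\min\{N+\sqrt T,\sqrt{KT\log N}\}$, up to factors polylogarithmic in $K,N,T$.
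\item If the exact verifier also reveals the true symbol at the first error, then for $N\le2^T$ the minimax regret is $\Theta(\sqrt{T\log N})$, with absolute constants.
\item Let $\calH$ be a possibly infinite class that is generated symbol by symbol by a class of functions $\calX\times\Sigma^{<L}\to\Sigma$ of Littlestone dimension $d$. Then expected regret $O(\sqrt{KTd\log(KLT)})$ is achievable with the exact verifier.
\end{enumerate}
\end{corollary}

\subsection{Regret analysis}

We first bound the regret in terms of the quality of the designs.

\begin{lemma}\label{lem:regret}
\cref{alg:main} satisfies $\E\regret_T\le3\theta T+(4\Gamma/\theta)\log N$. With probability at least $1-\delta$,
\[
 \regret_T\le3\theta T+(4\Gamma/\theta)\log(3N/\delta)+\sqrt{T\log(3/\delta)}.
\]
\end{lemma}

\begin{proof}
Let $\E_t$ condition on the past and on $(x_t,y_t)$. Put $\pi_t=\E_t\I[a_t=y_t]$, $g_{t,h}=\I[h(x_t)=y_t]$ and $\Phi_t=\sum_hw_{t,h}$. Let $c_t^*$ be the cell containing $y_t$. By (D1) and (D2),
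\[
 \E_t\hat g_{t,h}=\I[h(x_t)\in c_t^*]\ge g_{t,h},\qquad q_t(c_t^*)\le\pi_t+\theta.
\]
By (D4), $|\eta\hat g_{t,h}|\le1/2$. Since $1/(1-s)\le1+s+2s^2$ for $s\le1/2$, conditions (D3) and (D4) give
\[
 \E_t\frac{\Phi_{t+1}}{\Phi_t}
 \le1+\eta q_t(c_t^*)+2\eta^2\sum_c\frac{q_t(c)}{p_t(c)}\E_{y_t}R_c^2
 \le1+\eta(\pi_t+\theta)+4\eta^2\Gamma
 \le e^{\eta(\pi_t+3\theta)}.
\]
Also $\E_t[w_{t,h}/w_{t+1,h}]\le1-\eta g_{t,h}\le e^{-\eta g_{t,h}}$. By iterated conditioning, the positive variables
\[
 A=\frac{\Phi_{T+1}}N\,e^{-\eta\sum_t(\pi_t+3\theta)},\qquad
 B=\frac1N\sum_h\frac{e^{\eta\sum_tg_{t,h}}}{w_{T+1,h}}
\]
have expectation at most one. Every $h$ satisfies $e^{\eta\sum_tg_{t,h}}\le NB\,\Phi_{T+1}$, so
\[
 \max_h\sum_tg_{t,h}-\sum_t\pi_t\le3\theta T+\frac{2\log N+\log A+\log B}{\eta}.
\]
Jensen's inequality gives the first claim. For the second, apply Markov's inequality to $A$ and $B$ and Azuma--Hoeffding to $\sum_t(\pi_t-\I[a_t=y_t])$, each with failure probability $\delta/3$.
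\end{proof}

We next construct the partition. A set $S$ of nodes is \emph{closed} if it contains the root and is closed under $\wedge$. Let $\calT(S)$ be the set of prefixes of members of $S$. A closed set induces a partition $\calC(S)$ as follows. Each label in $S$ is a cell by itself. Any other label is classified by its prefix $v$ that is one symbol longer than its longest prefix in $S$. If $v\notin\calT(S)$, the resulting cell is $[v]$. Otherwise it is $[v]\setminus[w]$, where $w\in S$ is the longest common prefix of the members of $S$ extending $v$.

We call cells of the form $[v]$, including the labels in $S$, \emph{subtrees}, and cells of the form $[v]\setminus[w]$ \emph{segments}. There are at most $K|S|$ cells, and enlarging a closed set refines its partition.

\begin{lemma}\label{lem:partition}
For every $q$ and $0<\theta<1$ there are a closed set $S$ with $|S|\le2/\theta$ and a measure $q'$ on $\calY$ such that:
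\begin{enumerate}[label=(\roman*)]
\item every cell $c\in\calC(S)$, other than the labels in $S$, has $q(c)\le\theta$;
\item $q'(y)\ge\max\{q(y)/2,\ q(y)-\theta\}$ for all $y$, and $1-q'(\calY)\ge\theta|S|/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Visit the nodes in order of decreasing length. If the labels in $[u]$ that are still unclaimed have mass greater than $\theta$, declare $u$ a \emph{pivot} and let it claim them. The number $m$ of pivots satisfies $1\le m\le1/\theta$. Let $S$ be the smallest closed set containing them. Closing $m$ nodes under $\wedge$ adds at most $m-1$ nodes, so $|S|\le2m$ with the root included.

Consider the cell associated with a node $v\notin S$. If it is a subtree, no pivot extends $v$. If it is a segment $[v]\setminus[w]$, every pivot extending $v$ also extends $w$. In both cases the whole cell was unclaimed when $v$ was visited. Since $v$ is not a pivot, (i) follows.

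To obtain $q'$, remove mass $\theta/2$ from the set claimed by each pivot, proportionally to $q$. A label $y$ loses at most $\min\{q(y)/2,\theta/2\}$, and the total removed is $m\theta/2\ge\theta|S|/4$.
\end{proof}

\begin{proof}[Proof of \cref{thm:exact}]
Take $\calC=\calC(S)$ and $p(c)=q'(c)+(1-q'(\calY))/|\calC|$, so that $p(c)\ge\theta/(4K)$. Let $J$ be the verifier's report. For a subtree $[v]$, probe any label in $[v]$ and set $R_c=\I[J\ge|v|]$. For a segment $[v]\setminus[w]$, probe any label in $[w]$ and set $R_c=\I[|v|\le J<|w|]$. In both cases $R_c=\I[y\in c]$, so $\sum_cR_c^2=1$. By \cref{lem:partition} this is a $(\theta,4K)$-design. Apply \cref{lem:regret} with $\theta=\sqrt{16K\log N/(3T)}$. If this value is at least one, the claimed bound exceeds $T$ and holds trivially.
\end{proof}

Only prefixes of the $N$ predictions $h(x_t)$ can be pivots, so this version runs in time polynomial in $N,K,L$ per round. The noisy case needs a finer partition and different estimators. They are provided by the next lemma, which is proved in \cref{app:upper}.

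\begin{lemma}\label{lem:design}
With a noisy verifier, for every $n>1$, every distribution $q$ has a $(1/n,\Gamma)$-design with $\Gamma=C(\log(en))^C\,W(n)$.
\end{lemma}

\begin{proof}[Proof of \cref{thm:noisy}]
The case $n_\star=1$ is trivial. Otherwise combine \cref{lem:regret,lem:design} at $n=n_\star$, and use $n_\star W(n_\star)\log N=T/n_\star$ and $n_\star\le\sqrt{T/\log2}$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

The next theorem shows that \cref{thm:noisy} is tight for each individual verifier.

\begin{theorem}\label{thm:lower}
Fix $K$ and a noisy verifier. For all sufficiently large $T$, all $L\ge3\log_KT$ and all $T^2\le N\le e^T$, there is a class of size at most $N$ on which every algorithm, in some stochastic environment, has
\[
 \E\regret_T\ge\frac{1}{C\log T}\cdot\frac T{n_\star}.
\]
This holds even if the algorithm also observes its rewards.
\end{theorem}

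Some lower bounds on $L$ and $N$ are needed, because otherwise \eqref{eq:bandit} can give a better rate from the rewards alone.

\begin{proof}[Proof (sketch; the full proof is in \cref{app:lower})]
We spread half of the probability over about $n$ subtrees. In one of them, half of the mass is concentrated on a single label, which earns about $1/n$ per round. The learner gets no evidence of this unless it predicts inside that subtree. The subtrees hang off long paths, and the remaining probability sits on decoy labels at the ends of these paths. When the truth is a decoy, the prediction is correct until it leaves the path, and a run of lucky scores after that imitates the hidden label. As a result, the average information per round is $\widetilde O(1/(n^2W(n)))$. Using about $\log N/\log T$ independent copies and $n\approx n_\star\log T$, most hidden labels are never found.
\end{proof}

\begin{corollary}\label{cor:phases}
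In the range of \cref{thm:lower}, the minimax regret is as follows, up to factors polylogarithmic in $T$.
\begin{enumerate}[label=(\alph*)]
\item If $L\le(\log T)^{O(1)}$, it is $T^{\frac{1+\beta}{2+\beta}}(\log N)^{\frac1{2+\beta}}$. Moreover, $\beta=0$ if and only if $\KL(P_+,P_-)\ge\log K$.
\item If $L\ge\sqrt T$, it is $T^{\frac{1+\gamma}{2+\gamma}}(\log N)^{\frac1{2+\gamma}}$. Moreover, $\gamma=1$ if and only if $\chi^2(P_+,P_-)\le K-1$.
\item If $\KL(P_+,P_-)\ge\log K$, it is the smaller of $\sqrt{L^\gamma\,T\log N}$ and the rate in (b).
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), we have $n^\beta\le W(n)\le Ln^\beta$, and by convexity $b\equiv0$ if and only if $\psi'(0)\ge1$. For (b), $W(n)=n^\gamma$ for $n\le L$, we have $n_\star\le\sqrt T$, and $K^{\psi(1)}=1+\chi^2(P_+,P_-)$. For (c), $W(n)=\min\{L,n\}^\gamma$.
\end{proof}

For example, let $P_+=\mathcal N(\mu,1)$, $P_-=\mathcal N(0,1)$ and $s=\mu^2/(2\log K)$. Then $\psi(\lambda)=s\lambda(1+\lambda)$, and
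\[
 \beta=\begin{cases}1-2s,&s\le1/3,\\ (1-s)^2/(4s),&1/3\le s\le1,\\ 0,&s\ge1,\end{cases}
 \qquad
 \gamma=\min\Big\{1,\ \frac{\sqrt{1+4/s}-1}2\Big\}.
\]
So every exponent in $[1/2,2/3)$ occurs in (a). For any verifier, scoring each prefix $k$ times independently multiplies $\psi$ by $k$. In regime (a), the least number of scores per prefix that gives the full-information exponent is therefore $\lceil\log K/\KL(P_+,P_-)\rceil$.

Finally, consider an \emph{unordered} verifier. It confirms a correct prediction, and otherwise names a wrong position selected by the environment.

\begin{theorem}\label{thm:any}
Let $K=2$. With an unordered verifier, sequences realizable by $\calH$ can be learned with at most $\log_2N$ mistakes. However, for the class of all $2^L$ constant hypotheses and $T\le e^{L/18}/18$, every algorithm has $\E\regret_T\ge T/6$ in some stochastic environment with a memoryless unordered verifier.
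\end{theorem}

For the same class, \cref{thm:exact} gives regret $O(\sqrt{LT})$ when the named position is the first wrong one.

\appendix
\crefalias{section}{appendix}
\crefalias{subsection}{appendix}

\section{Proofs of the upper bounds}\label{app:upper}

Fix $q$ and $n>1$. Put $\theta=1/n$, $\Lb=\min\{L,n\}$ and
\[
 W=W(n)=\max_{0\le\lambda\le\gamma}\Lb^{\lambda}(n/\Lb)^{b(\lambda)}\ \ge\ \Lb^\gamma .
\]
In this appendix, $A\lesssim B$ means $A\le C(\log(en))^CB$.

\subsection{Construction of the noisy design}

\paragraph{The subdivision radius.}
There is an integer $r\ge0$ such that
\begin{equation}\label{eq:radius}
 \Lb^\lambda K^{r(1-\psi(\lambda))}\le K\Lb^\gamma\le KW\qquad\text{for all }\lambda\in[0,1].
\end{equation}
If $\gamma=1$, take $r=0$. Otherwise $\psi(\gamma)=1$, and convexity gives $1-\psi(\lambda)\le\psi'(\gamma)(\gamma-\lambda)$. So $r^*=(\log_K\Lb)/\psi'(\gamma)$ satisfies $\Lb^\lambda K^{r^*(1-\psi(\lambda))}\le\Lb^\gamma$. Taking $r=\lceil r^*\rceil$ loses a factor of at most $K$, since $\psi\ge0$. Setting $\lambda=0$ in \eqref{eq:radius} shows that $K^r\le Kn$.

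\paragraph{Elementary tests.}
Since $P_+\ne P_-$, there is a bounded function $\xi$ of one score with mean $1$ under $P_+$ and mean $0$ under $P_-$: take an affine function of the indicator of an event on which the two laws differ.

Let $\rho=\int\sqrt{dP_+\,dP_-}<1$, and let $\ell$ be the least integer with $\ell\ge\max\{r,1\}$ and $\rho^\ell\le1/(2n^2)$. Then $\ell\lesssim1$. The two error probabilities of the likelihood-ratio test between $P_+^{\otimes\ell}$ and $P_-^{\otimes\ell}$ sum to at most $\rho^\ell$. Normalizing the indicators of its two outcomes gives functions $\tau_+,\tau_-$ of $\ell$ scores with
\begin{equation}\label{eq:tests}
 0\le\tau_\pm\le2,\qquad \E_{P_\pm^{\otimes\ell}}\,\tau_\pm=1,\qquad \E_{P_\mp^{\otimes\ell}}\,\tau_\pm^2\le2/n^2 .
\end{equation}

\paragraph{Chains.}
Take $S$ and $q'$ from \cref{lem:partition}, and let $\calT=\calT(S)$. We use a heavy-path decomposition \citep{sleator1983}. Join each node of $\calT$ that has a child in $\calT$ to one child whose subtree contains the most members of $S$. This splits $\calT$ into vertical \emph{chains}. Each chain ends at a member of $S$, so there are at most $|S|$ chains. Moving to a child on a different chain at least halves the number of members of $S$ in the subtree. Hence, for any true label, at most $1+\log_2|S|\lesssim1$ chains contain a correct node.

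A node of $\calT$ is \emph{interior} if its chain has more than $\ell$ nodes above it and more than $\ell$ nodes below it. Let $S'$ consist of $S$ and all non-interior nodes of $\calT$. Then $\calT(S')=\calT$ and $|S'|\le(2\ell+3)|S|$. The set $S'$ is closed, because the longest common prefix of two incomparable nodes of $\calT$ belongs to $S$.

We call the cells of $\calC(S')$ \emph{blocks}. There are at most $K(2\ell+3)|S|\lesssim n$ blocks. Divide the spare mass $1-q'(\calY)$ equally among them. Each receives at least $\theta/(4K(2\ell+3))$.

\paragraph{Cells and their probabilities.}
Segment blocks are kept as cells. For a subtree $[v]$, let $u$ be the parent of $v$. Its \emph{anchor} is the longest interior prefix of $u$, possibly $u$ itself. Let $d(v)$ be the distance from the anchor to $u$, with $d(v)=\infty$ if there is no anchor.

A subtree block with $d(v)\ge r$ is kept as a cell. If $d(v)<r$, split it into the $K^{r-d(v)}$ subtrees rooted $r-d(v)$ levels below $v$, and divide its spare mass equally among them. The new roots are $r+1\le\ell+1$ levels below an interior node, so they exist. In particular $v$ is not a label, and therefore $v\notin\calT$. The pieces thus have the same anchor as the block, and they have $d=r$. In total there are $\lesssim nK^r\lesssim n^2$ cells.

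Let $p(c)$ be $q'(c)$ plus the spare mass given to $c$. Put $D_0=\lceil\log_K(n/\Lb)\rceil$ and $D_1=\max\{r,D_0\}\lesssim1$. The \emph{order} of a subtree cell $[v]$ is $D=\min\{d(v),D_1\}$, which lies between $r$ and $D_1$. Let $\omega_D=K^r$ if $D=r$, and $\omega_D=1$ otherwise. Since pieces of split blocks have order $r$,
\begin{equation}\label{eq:mass}
 \theta\lesssim p(c)\ \text{ for segments},\qquad \theta\lesssim\omega_D\,p(c)\ \text{ for subtrees of order }D.
\end{equation}

\paragraph{Estimators for segments.}
Let $c=[v]\setminus[w]$. The nodes from $v$ to the parent of $w$ are outside $S'$, so they are interior, and each has a single child in $\calT$. Thus $v$ and $w$ lie on one chain. This chain also contains $\ell$ non-root nodes immediately above $v$ and $\ell$ nodes immediately below $w$. Probe a label that passes through the whole chain, and set
\[
 R_c=\tau_+(\text{the $\ell$ scores above }v)\cdot\big(\xi(Z_v)-\xi(Z_w)\big)\cdot\tau_-(\text{the $\ell$ scores below }w).
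\]

\paragraph{Estimators for subtrees.}
Let $c=[v]$ have order $D$, let $u$ be the parent of $v$, and probe any label in $c$. Let $Y_1,Y_2,\ldots$ be the scores read upward, starting at $u$. On reaching the root, continue the list with independent samples from $P_+$. For a true label $y$, call $j=|u|-|u\wedge y|$ the \emph{offset} of $c$. The first $j$ entries of the list have law $P_-$ and the rest have law $P_+$. We write $\E^{(j)}$ for expectation under this product law. Define
\[
 \Lambda_j=\prod_{i\le j}\frac{dP_-}{dP_+}(Y_i),\qquad
 f_D=\Big(\omega_D+\sum_{j=0}^{D-1}K^j\Lambda_j+\Lb K^D\Lambda_D\Big)^{-1},\qquad
 \alpha_D=\E^{(0)}f_D,
\]
and set
\[
 R_c=\xi(Z_v)\cdot\frac{f_D}{\alpha_D}\cdot\tau_+(Y_{D+1},\ldots,Y_{D+\ell}).
\]

\subsection{Proof of \texorpdfstring{\Cref{lem:design}}{the design lemma}}

We need two lemmas. The first explains the coefficients in $f_D$: they bound the number of cells at each offset.

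\begin{lemma}\label{lem:count}
Fix a true label $y$ and an order $D$. For each $j<D$, the number of subtree cells of order $D$ and offset $j$ is $\lesssim K^j$. The number with order $D$ and offset in $[D,D+\ell)$ is $\lesssim\Lb K^D$.
\end{lemma}

\begin{proof}
Let $[v]$ be a cell of order $D$ and offset $j$, and let $u$ be the parent of $v$.

Suppose $j<D$. Since $D\le d(v)$, the correct node $u\wedge y$ is not interior. At most $(2\ell+2)(1+\log_2|S|)$ correct nodes of $\calT$ are non-interior. If $u\wedge y\notin\calT$, then it lies at most $r$ levels below the last correct node of $\calT$, because $u$ lies at most $r$ levels below a node of $\calT$. So there are $\lesssim1$ choices for $u\wedge y$, each allowing at most $K^{j+1}$ choices for $v$.

Now suppose $D\le j<D+\ell$. If $d(v)>D$, then $D=D_1\ge D_0$ and the cell is an unsplit block. There are $\lesssim n\le\Lb K^D$ such cells. If $d(v)=D$, then $u\wedge y$ lies $j-D<\ell$ levels above the anchor, and hence on the anchor's chain. Either the anchor is correct, which leaves at most $L$ choices, or it is among the $\ell$ nodes that follow the last correct node of a chain, which leaves $\lesssim1$ choices. Moreover, there are $\lesssim n$ anchors altogether, since each block has at most one. So $\lesssim\Lb$ anchors are possible, each allowing at most $K^{D+1}$ choices for $v$.
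\end{proof}

The second lemma bounds the normalization. It is proved in \cref{app:alpha}.

\begin{lemma}\label{lem:alpha}
For $r\le D\le D_1$ we have $1/\alpha_D\lesssim W$.
\end{lemma}

\begin{proof}[Proof of \cref{lem:design}]
The partition refines $\calC(S)$, each label in $S$ is its own probe, and $p(c)\ge q'(c)$. So (D2) and (D3) follow from \cref{lem:partition}. Each estimator is a product of three independent factors. The factor involving $\xi$ has mean $\I[y\in c]$, and the other two have mean one when $y\in c$. This proves (D1). It remains to check (D4).

\emph{Magnitude.} For a segment, $|R_c|\le C$. For a subtree of order $D$, we have $f_D\le1/\omega_D$ and so $|R_c|\le C/(\omega_D\alpha_D)$. By \eqref{eq:mass} and \cref{lem:alpha}, both are $\lesssim Wp(c)/\theta$.

\emph{Second moments of segments.} Fix $y$. By \eqref{eq:tests}, a segment $[v]\setminus[w]$ has $\E_yR_c^2\le C/n^2$ if the $\ell$ nodes above $v$ are all incorrect or the $\ell$ nodes below $w$ are all correct. Otherwise its chain has a last correct node $e$, and the interval of depths $[\,|v|,|w|-1]$ meets $[\,|e|-\ell,|e|+\ell\,]$. The depth intervals of segments on one chain are disjoint. So there are at most $2\ell+1$ such segments on each of $\lesssim1$ chains. All segments together therefore contribute $\lesssim1$.

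\emph{Second moments of subtrees.} A cell of order $D$ and offset $j$ satisfies
\[
 \E_yR_c^2\le C\alpha_D^{-2}\,\E^{(\min\{j,D\})}f_D^2 .
\]
When $j\ge D+\ell$, \eqref{eq:tests} improves this by a factor of $n^{-2}$, and there are $\lesssim n^2$ such cells. Using \cref{lem:count} for the other offsets, and then $\E^{(j)}f_D^2=\E^{(0)}[\Lambda_jf_D^2]$, we get
\begin{align*}
 \sum_{c\text{ of order }D}\E_yR_c^2
 &\lesssim\frac1{\alpha_D^2}\Big(\sum_{j<D}K^j\,\E^{(j)}f_D^2+\Lb K^D\,\E^{(D)}f_D^2\Big)\\
 &=\frac1{\alpha_D^2}\,\E^{(0)}\big[(f_D^{-1}-\omega_D)f_D^2\big]
 \le\frac1{\alpha_D}\lesssim W .
\end{align*}
Summing over the at most $D_1+1\lesssim1$ orders completes the proof.
\end{proof}

\subsection{Proof of \texorpdfstring{\Cref{lem:alpha}}{the normalization lemma}}\label{app:alpha}

We use the fact that Chernoff's bound is tight up to a polynomial factor \citep[cf.][]{bahadur1960}. We include a proof because we need uniformity in the threshold.

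\begin{lemma}\label{lem:chernoff}
Let $X_1,X_2,\ldots$ be i.i.d.\ and nonconstant, with $\E e^{\lambda X_1}<\infty$ for $\lambda\in[-1,2]$. There is a constant $C'$, depending only on their law, such that for all $D\ge1$ and $s\in\mathbb R$, the variable $U=X_1+\cdots+X_D-s$ satisfies
\[
 \E\min\{1,e^U\}\ge(2D)^{-C'}\min_{0\le\lambda\le1}\E e^{\lambda U}.
\]
\end{lemma}

\begin{proof}
Let $\lambda$ attain the minimum, and let $\widetilde\prob$ have density $e^{\lambda U}/\E e^{\lambda U}$. Under $\widetilde\prob$ the variables $X_1,\ldots,X_D$ are still i.i.d. Put $\bar u=\widetilde\E U$ and $M=U-\bar u$. First-order optimality gives $\lambda\bar u\le0\le(1-\lambda)\bar u$. Therefore
\[
 \frac{\E\min\{1,e^U\}}{\E e^{\lambda U}}=\widetilde\E\min\{e^{-\lambda U},e^{(1-\lambda)U}\}\ge\widetilde\E e^{-|M|}.
\]
Uniformly over $\lambda\in[0,1]$, the tilted variance of $X_1$ is bounded away from zero, and $\widetilde\E e^{|X_1|}\le C_1$ for a constant $C_1$. Hence $\widetilde\E M^4\le C_2(\widetilde\E M^2)^2$ for a constant $C_2$. H\"older's inequality gives $(\widetilde\E|M|)^2\ge\widetilde\E M^2/C_2$. Since $M$ is centered, Cauchy--Schwarz applied to its positive and negative parts shows that each sign has probability at least $p_0=1/(4C_2)$.

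Take two independent tilted samples of length $D$, and let $B=\log(4C_1D/p_0^2)$. With probability at least $p_0^2-2DC_1e^{-B}=p_0^2/2$, the first has $M>0$, the second has $M<0$, and all $2D$ entries are at most $B$ in absolute value. Transform the first sample into the second one entry at a time. On this event $M$ changes sign in steps of size at most $2B$, so one of the $D+1$ hybrids has $|M|\le B$. Each hybrid has law $\widetilde\prob$. A union bound gives $\widetilde\prob(|M|\le B)\ge p_0^2/(2D+2)$. Thus $\widetilde\E e^{-|M|}\ge e^{-B}p_0^2/(2D+2)$, which proves the claim.
\end{proof}

\begin{proof}[Proof of \cref{lem:alpha}]
Write $\omega=\omega_D$. We first show that
\begin{equation}\label{eq:alpha}
 \frac1{\alpha_D}\lesssim\max_{0\le\lambda\le1}\ \omega^{1-\lambda}\,\Lb^\lambda K^{D(\lambda-\psi(\lambda))}.
\end{equation}
For $D=0$ the left side is $\omega+\Lb$ and the claim is clear. Let $D\ge1$. Under $\E^{(0)}$, put $X_i=\log\frac{dP_+}{dP_-}(Y_i)-\log K$ and $V_j=X_1+\cdots+X_j$. Then $K^j\Lambda_j=e^{-V_j}$ and $\E^{(0)}e^{\lambda X_1}=K^{\psi(\lambda)-\lambda}$. Our assumptions on the verifier imply the hypotheses of \cref{lem:chernoff}.

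Let $\mathcal E$ be the event that $V_j\ge(j/D)V_D$ for all $j\le D$. On $\mathcal E$ we have $e^{-V_j}\le\max\{1,e^{-V_D}\}\le\max\{\omega,\Lb e^{-V_D}\}$, and so
\[
 f_D\ge\frac{\min\{1,e^U\}}{(D+2)\,\omega},\qquad\text{where }U=V_D-\log(\Lb/\omega).
\]
Every sequence $(X_1,\ldots,X_D)$ has a cyclic shift in $\mathcal E$, obtained by starting just after a minimizer of $V_j-(j/D)V_D$ \citep{spitzer1956}. Cyclic shifts preserve both the law of the sequence and the value of $U$. Hence
\[
 \alpha_D\ge\frac{\E^{(0)}\min\{1,e^U\}}{D(D+2)\,\omega}.
\]
Since $\E^{(0)}e^{\lambda U}=(\omega/\Lb)^\lambda K^{D(\psi(\lambda)-\lambda)}$ and $D\lesssim1$, \cref{lem:chernoff} gives \eqref{eq:alpha}.

We now bound the expression in \eqref{eq:alpha} by $KW$ for each $\lambda$. If $D=r$, then $\omega=K^r$ and the expression is the left side of \eqref{eq:radius}. Otherwise $\omega=1$ and $r<D\le D_0$, and there are two cases. If $\lambda\le\psi(\lambda)$, then
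\[
 \Lb^\lambda K^{D(\lambda-\psi(\lambda))}\le\Lb^\lambda K^{r(\lambda-\psi(\lambda))}\le\Lb^\lambda K^{r(1-\psi(\lambda))}\le KW.
\]
If $\lambda>\psi(\lambda)$, then $\lambda\le\gamma$, and $K^D\le Kn/\Lb$ gives $\Lb^\lambda K^{Db(\lambda)}\le K\Lb^\lambda(n/\Lb)^{b(\lambda)}\le KW$.
\end{proof}

\subsection{Proof of \texorpdfstring{\Cref{cor:exact}}{the corollary}}\label{app:cor}

\begin{proof}
(a) The report $J_t$ determines the reward. The upper bound therefore follows from \cref{thm:exact} and from Theorem~1 of \citet{erez2024}, which bounds the regret against each fixed hypothesis by $O(N\log(NT)+\sqrt{T\log N})$ under bandit feedback. That theorem controls $\max_h\E[\cdot]$ rather than $\E\max_h[\cdot]$, so in part (a) the term $N+\sqrt T$ is to be read in their sense, as a bound on pseudo-regret. For the lower bound, their Theorem~2 gives stochastic bandit instances with $K$ labels and pseudo-regret $\widetilde\Omega(\min\{N+\sqrt T,\sqrt{KT}\})$. Append $L-1$ zeros to every label of such an instance. The exact verifier can then be simulated from bandit feedback on the first symbol, and a prediction is right only if its first symbol is.

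(b) Encode each symbol as a block of $\lceil\log_2K\rceil$ bits and run the algorithm of \cref{thm:exact} on the binary strings. Predict the decoding of each probe, decoding invalid blocks arbitrarily. The prediction is right whenever the probe is. The feedback discloses the true label through the first wrong symbol, or entirely if there is none. In either case it determines the first wrong bit of the probe, if any. So the regret is at most $14\sqrt{2T\log N}$. Conversely, the class of all binary labelings of $\lfloor\log_2N\rfloor\le T$ points forces regret $\Omega(\sqrt{T\log N})$ even with full information \citep{bendavid2009}.

(c) We use the expert construction of \citet{bendavid2009}. A class of multiclass Littlestone dimension $d$ has a deterministic online learner that makes at most $d$ mistakes on any realizable sequence \citep{daniely2011}. An expert generates its strings symbol by symbol with this learner, overrides it by prescribed symbols at no more than $d$ of the $TL$ steps, and feeds each generated symbol back to it as the truth. There are at most $(KLT+1)^d$ experts, and on any $x_1,\ldots,x_T$ each $h\in\calH$ agrees with one of them. \cref{lem:regret} applies unchanged to experts whose round-$t$ predictions are functions of $x_1,\ldots,x_t$, so \cref{thm:exact} gives the claim.
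\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Construction of the hard instances}

Let $n=C_0n_\star\log T$, where $C_0\ge1$ is a constant chosen below, and let $\Lb=\min\{L,n\}$. Let $\lambda\in[0,\gamma]$ attain the maximum defining $W(n)$. Set
\[
 m=\lceil\Lb/3\rceil,\qquad k_0=\lfloor\log_K(n/m)\rfloor,\qquad G=\lceil\log_K(16n)\rceil,\qquad n_0=mK^{k_0}.
\]
Let $(D,F)=(k_0,0)$ if $b(\lambda)>0$, and $(D,F)=(0,k_0)$ otherwise. Since $\Lb/3\le m\le\Lb$, we have $n/K\le n_0\le n$ and
\begin{equation}\label{eq:Wprime}
 W':=m^\lambda K^{D(\lambda-\psi(\lambda))}=m^\lambda K^{k_0b(\lambda)}\quad\text{satisfies}\quad \frac{W(n)}{3K}\le W'\le n .
\end{equation}
Because $n_\star\le\sqrt T$, for all sufficiently large $T$ we have
\begin{equation}\label{eq:sizes}
 k_0+G\le\tfrac32\log_KT\le L/2,\qquad m\le L/2,\qquad n_0K^G\le16Kn^2\le T^2 .
\end{equation}

The \emph{live stems} are the $n_0$ strings $e\,0^{i-1}1\,u$ with $e\in\Sigma^F$, $1\le i\le m$ and $u\in\Sigma^D$. The \emph{decoy stems} are the $K^F$ strings $e\,0^m$. No stem is a prefix of another. The \emph{words} of a stem $v$ are the $K^G$ labels $v\,s\,0\cdots0$ with $s\in\Sigma^G$, which fit in length $L$ by \eqref{eq:sizes}. Let $\mathsf U_v$ be the uniform distribution on these words, and let $\calV$ be the set of words of live stems.

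Let $\nu$ put mass $1/2$ uniformly on $\calV$ and mass $1/2$ uniformly on the words of decoy stems. Put $\varepsilon=1/(4n_0)$, so that the words of each live stem have total mass $2\varepsilon$. For $z\in\calV$ with stem $v$, define the distribution
\[
 \nu_z=\nu+\varepsilon(\delta_z-\mathsf U_v).
\]
Then $\nu_z\ge\nu/2$. Every label has $\nu$-mass at most $K^{-G}\le\varepsilon/4$, so
\begin{equation}\label{eq:rewards}
 \nu_z(z)\ge\varepsilon,\qquad \nu_z(a)\le\varepsilon/4+\varepsilon\,\I[a=z]\quad\text{for all }a\in\calY .
\end{equation}

Let $d=\lfloor\log N/(2\log T)\rfloor$, which is at least $\log N/(4\log T)$ because $N\ge T^2$. Take $\calX=\{1,\ldots,d\}$ and let $\calH$ consist of all functions $\calX\to\calV$. By \eqref{eq:sizes}, $|\calH|\le T^{2d}\le N$. In the instance indexed by $h^*\in\calH$, the example $x_t$ is uniform and $y_t\sim\nu_{h^*(x_t)}$.

\subsection{Proof of \texorpdfstring{\Cref{thm:lower}}{the noisy lower bound}}

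For a prediction $a$, let $\mathsf P^a$ and $\mathsf P^a_z$ be the joint laws of the scores and the reward when the true label is drawn from $\nu$ and from $\nu_z$, respectively. The key estimate is proved in \cref{app:kl}.

\begin{lemma}\label{lem:kl}
For every $a\in\calY$,
\[
 \frac1{|\calV|}\sum_{z\in\calV}\KL(\mathsf P^a,\mathsf P_z^a)\le\kappa:=\frac{9K^4G}{n^2W(n)}.
\]
\end{lemma}

\begin{proof}[Proof of \cref{thm:lower}]
Since $W$ is nondecreasing, $n^2W(n)\ge C_0^2(\log T)^2\,T/\log N$. Also $G\le3\log T$ by \eqref{eq:sizes}. Thus $T\kappa/d\le108K^4/C_0^2$, which is at most $1/8$ for $C_0=30K^2$.

We now use the averaging argument of \citet{auer2002}. Draw $h^*$ uniformly from $\calH$. Fix an example $x$, condition on the values of $h^*$ at the other examples, and write $z=h^*(x)$. Let $\prob_z$ be the law of the whole interaction. Let $\prob_0$ be its law when the labels at $x$ are drawn from $\nu$ instead, and note that $\prob_0$ does not depend on $z$. By the chain rule,
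\[
 \KL(\prob_0,\prob_z)=\sum_{t=1}^T\E_{\prob_0}\Big[\I[x_t=x]\,\KL(\mathsf P^{a_t},\mathsf P^{a_t}_z)\Big].
\]
By \cref{lem:kl}, the average of this over $z$ is at most $T\kappa/d\le1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance between $\prob_0$ and $\prob_z$ is at most $1/4$.

The probability that the algorithm predicts $z$ if shown $x$ in round $t$ is a $[0,1]$-valued function of the earlier history, and $x_t$ is independent of that history. Under $\prob_0$, its mean averaged over $z$ is at most $1/|\calV|\le1/16$. It follows that $\prob(a_t=h^*(x_t))\le5/16$ for every $t$. By \eqref{eq:rewards}, in each round $h^*$ earns at least $\varepsilon$ in expectation, while the algorithm earns at most $9\varepsilon/16$ on average over $h^*$. So some $h^*$ gives
\[
 \E\regret_T\ge\frac{7\varepsilon T}{16}\ge\frac{T}{16n}=\frac{T}{16C_0\,n_\star\log T}.\qedhere
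\]
\end{proof}

\subsection{Proof of \texorpdfstring{\Cref{lem:kl}}{the information bound}}\label{app:kl}

\begin{proof}
Fix $a$ and drop the superscript. If a live stem $v$ is not a prefix of $a$, all its words have the same common prefix with $a$, and so $\mathsf P_z=\mathsf P$ for each word $z$ of $v$. At most one live stem is a prefix of $a$. If there is none we are done, so let $v=e\,0^{i-1}1\,u$ be that stem.

For a word $z$ of $v$, let $\mathsf O_z$ be the law of the feedback when the true label is $z$. Put $A_z=d\mathsf O_z/d\mathsf P$, which exists since $\nu(z)>0$, and let $\bar A=\E_{z\sim\mathsf U_v}A_z$. Then $d\mathsf P_z/d\mathsf P=1+\Delta_z$, where $\Delta_z=\varepsilon(A_z-\bar A)\ge-1/2$ and $\E_{\mathsf P}\Delta_z=0$.

On $[0,\infty)$ the function $\varphi(s)=s^2/(1+s)$ is convex and increasing, and $\varphi(s)\le\min\{s,s^2\}\le s^{1+\lambda}$. For $s\ge-1/2$ we have $s-\log(1+s)\le s^2/(1+s)\le3\varphi(|s|)$. Hence
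\[
 \KL(\mathsf P,\mathsf P_z)\le3\,\E_{\mathsf P}\,\varphi(|\Delta_z|)\le3\,\E_{\mathsf P}\big[\varphi(\varepsilon A_z)+\varphi(\varepsilon\bar A)\big].
\]
Averaging over $z$ and applying Jensen's inequality to the last term gives
\begin{equation}\label{eq:klavg}
 \frac1{|\calV|}\sum_{z\in\calV}\KL(\mathsf P,\mathsf P_z)\le\frac6{n_0}\,\E_{z\sim\mathsf U_v}\E_{\mathsf P}\,\varphi(\varepsilon A_z).
\end{equation}

Every word of the decoy stem $e\,0^m$ shares exactly $F+i-1$ initial symbols with $a$. These words therefore induce a common feedback law $\mathsf O'$, and $\mathsf P\ge\frac12K^{-F}\mathsf O'$. Suppose $|a\wedge z|=|v|+k$ with $0\le k<G$. The reward is zero under both $\mathsf O_z$ and $\mathsf O'$. The two laws differ in exactly $D+k+1$ scores, which have law $P_+$ under $\mathsf O_z$ and $P_-$ under $\mathsf O'$. Thus
\[
 \E_{\mathsf P}\,\varphi(\varepsilon A_z)
 \le\varepsilon^{1+\lambda}\,\E_{\mathsf O_z}A_z^\lambda
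 \le\varepsilon\,(2\varepsilon K^F)^\lambda K^{(D+k+1)\psi(\lambda)}
 \le\frac{\varepsilon K^{k+1}}{W'} .
\]
The last step uses $2\varepsilon K^F\le1/(mK^D)$ and $\psi(\lambda)\le1$, which holds because $\lambda\le\gamma$.

For each $k<G$, these words form at most a $K^{-k}$ fraction of the words of $v$. One word remains. For it we use $\E_{\mathsf P}\,\varphi(\varepsilon A_z)\le\varepsilon$, and its weight is $K^{-G}\le1/W'$. By \eqref{eq:Wprime} and $n_0\ge n/K$, the right side of \eqref{eq:klavg} is at most
\[
 \frac{6\varepsilon(GK+1)}{n_0W'}\le\frac{3GK}{n_0^2\,W'}\le\frac{9K^4G}{n^2W(n)}.\qedhere
\]
\end{proof}

\subsection{Proof of \texorpdfstring{\Cref{thm:any}}{the bound for unordered verifiers}}

\begin{proof}
In the realizable case, predict the coordinatewise majority of the hypotheses that remain consistent with the feedback. Each named position eliminates at least half of them, so there are at most $\log_2N$ mistakes.

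For the lower bound, use a single example and draw $z\in\{0,1\}^L$ uniformly, once. In each round, the label is $z$, the complement of $z$, or a fresh uniform string, each with probability $1/3$. The constant hypothesis $z$ earns at least $T/3$ in expectation.

For a prediction $a$, let $I$ be the set of positions where $a$ and $z$ differ, and let $\sigma=|I|/L$. Call $a$ \emph{typical} if $1/3\le\sigma\le2/3$. On a typical prediction, the verifier first selects a pool of positions. The pool is $I$ in the first of the three cases and $I^c$ in the second. In the third case it is $I$ with probability $3\sigma-1$ and $I^c$ otherwise. The verifier then names a uniformly random wrong position in the pool. If the pool has no wrong position, or if $a$ is not typical, we declare a \emph{failure} and the verifier answers in any valid way.

On a typical prediction, a failure has probability at most $2^{-L/3}$. Moreover, the pool equals $I$ with probability $\frac13+\frac13(3\sigma-1)=\sigma$. So if the answer upon failure were replaced by a uniform member of the pool, the named position would be exactly uniform on $\{1,\ldots,L\}$, whatever $z$ and $a$ are.

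We can therefore couple the interaction, until the first failure, with one in which all answers are independent uniform positions. In the latter the predictions are independent of $z$, so by Hoeffding's inequality each is atypical with probability at most $2e^{-L/18}$. The probability of any failure is thus at most $T(2e^{-L/18}+2^{-L/3})\le3Te^{-L/18}\le1/6$. Without a failure, every prediction is wrong. Averaged over $z$, the learner earns at most $T/6$ in expectation, so some $z$ forces expected regret at least $T/6$.
\end{proof}

\end{document}
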